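# Sums of Read-Once Branching Programs Beyond Constant Top Fan-in

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct hitting sets for sums of $k$ read-once oblivious algebraic branching programs (roABPs), where each summand reads the variables in its own unknown order. In the language of tensors, these are sums of $k$ tensor trains. For $n$ variables, individual degree $d$ and width $w$, we prove the following over every field, passing to an extension if the field is small.

1. There is an explicit hitting set of size $(ndw)^{O(k^2\log(2k)\log n)}$. The same set works when the summands are tree tensor networks on different unknown trees of degree at most three.
2. When the roABPs are multilinear, there is an explicit hitting set of size $n^{O(k\log(2k)\log^2(nw))}$.

Both results also hold for the border of the respective class.

The previous bound, due to Gurjar, Korwar, Saxena and Thierauf, is $(ndw)^{O(k2^k\log(ndw))}$. We thus remove its doubly exponential dependence on $k$. For polynomial width and degree, we obtain quasi-polynomial identity tests for polylogarithmically many summands. In the multilinear case the test remains subexponential for $n^{1-\varepsilon}$ summands.

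## 1 Introduction

In black-box Polynomial Identity Testing (PIT) we may evaluate a polynomial from a class $\mathcal C$, and must decide whether it is zero. A deterministic algorithm amounts to a *hitting set*: a set of points on which no non-zero member of $\mathcal C$ vanishes identically. Deterministic reconstruction is at least as hard, since the queries that a reconstruction algorithm makes on the zero polynomial form a hitting set.

Many classes consist of sums of $k$ simple polynomials, and their algorithms deteriorate quickly with $k$. Peleg, Shpilka and Volk [PSV24] studied how large $k$ can be for tensors of rank $k$ and for multilinear depth-3 circuits of top fan-in $k$. Their discussion of hitting sets shows a sharp divide. When all summands respect one arrangement of the variables, as in a tensor decomposition, the sum is a single small roABP and $k$ may be large. When each summand has its own arrangement, the known bounds are much worse. Accordingly, their algorithm for tensors has been derandomized [BS25], while they left the derandomization of their multilinear algorithm open.

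We study a general form of this difficulty, in which each summand is an arbitrary roABP with its own order.

### 1.1 Circuit Classes

An roABP of width $w$ computes a product $M_1(x_{\pi(1)})\cdots M_n(x_{\pi(n)})$. Here $\pi$ is a permutation, each $M_j$ is a matrix of univariate polynomials with at most $w$ rows and columns, $M_1$ is a row, and $M_n$ is a column.

We use only the following property of roABPs. For $X\subseteq[n]$, let $\operatorname{rank}_X(A)$ be the rank of the coefficient matrix of $A$ whose rows are indexed by monomials in the variables of $X$ and whose columns are indexed by monomials in the other variables. If $X$ is a prefix of $\pi$, then $\operatorname{rank}_X(A)\le w$.

A *layout* is a tree with at most $2n$ nodes and maximum degree at most three, with the $n$ variables placed on distinct nodes. A polynomial $A$ has *width at most $w$* on a layout if $\operatorname{rank}_X(A)\le w$ whenever $X$ is the set of variables on one side of an edge. An roABP corresponds to a path with $n$ nodes. General layouts capture tree tensor networks, including the hierarchical Tucker format.

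Let $\mathbb K$ be the algebraic closure of the ground field $\mathbb F$. We consider two classes.

- $\mathcal T(n,d,w,k)$ is the Zariski closure over $\mathbb K$ of the set of sums $A_1+\dots+A_k$, where each $A_i$ has individual degree at most $d$ and width at most $w$ on some layout $T_i$.
- $\mathcal P(n,w,k)$ is defined in the same way, with $d=1$ and every $T_i$ a path with $n$ nodes.

For a single roABP of unknown order, Agrawal, Gurjar, Korwar and Saxena [AGKS15] gave hitting sets of size $(ndw)^{O(\log n)}$; see [GG20] for improvements. For a sum of $k$ roABPs, Gurjar, Korwar, Saxena and Thierauf [GKST17] gave hitting sets of size $(ndw)^{O(k2^k\log(ndw))}$, and a white-box test that takes polynomial time for constant $k$. They asked whether the factor $w^{O(2^k)}$ can be replaced by $w^{O(k)}$.

Exponents that are exponential in $k$ also appear in later work on sums of special roABPs and their border [BiS21], and on circuits with few parse trees [ST18]. For polynomial $d$ and $w$, the hitting set of [GKST17] is quasi-polynomial only when $k=O(\log\log n)$. Its bound is no better than the trivial $(d+1)^n$ once $k\ge\log_2 n$.

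### 1.2 Our Results

Throughout, $n\ge2$ and $d,w,k\ge1$. An object is *explicit* if it can be constructed deterministically in time polynomial in the stated size bound. If $\mathbb F$ is too small, the points of a hitting set are taken from an extension.

A vector $u\in\mathbb N^n$ *isolates* $f$ if exactly one monomial $x^a$ of $f$ minimizes $\langle u,a\rangle$.

**Theorem 1.1.** *There is an explicit set of $(ndw)^{O(k^2\log(2k)\log n)}$ vectors in $\mathbb N^n$, with entries bounded by the same quantity, such that every non-zero $f\in\mathcal T(n,d,w,k)$ is isolated by one of them. Consequently, $\mathcal T(n,d,w,k)$ has an explicit hitting set of size*
$$(ndw)^{O(k^2\log(2k)\log n)}.$$

For $k=1$ this matches [AGKS15]. For polynomial $d$ and $w$, the size is quasi-polynomial when $k=\operatorname{polylog}n$, and is $\exp(n^{1-\Omega(1)})$ when $k\le n^{1/2-\varepsilon}$.

For multilinear roABPs we make the exponent almost linear in $k$.

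**Theorem 1.2.** *The class $\mathcal P(n,w,k)$ has an explicit hitting set of size*
$$n^{O(k\log(2k)\log^2(nw))}.$$

For polynomial $w$, this is $\exp(n^{1-\Omega(1)})$ when $k\le n^{1-\varepsilon}$. We note two consequences of these theorems.

**Tensors.** Evaluating a polynomial at $\alpha$ is taking the inner product of its coefficient tensor with the rank-one tensor $\bigotimes_j(1,\alpha_j,\dots,\alpha_j^d)$. Applying Theorem 1.1 with $2k$ summands shows that a sum of $k$ tree tensor networks of width $w$ is determined by $(ndw)^{O(k^2\log(2k)\log n)}$ explicit, non-adaptive rank-one measurements. We do not give an efficient algorithm that recovers the tensor from them.

**Depth-4 circuits.** A product of variable-disjoint $s$-sparse polynomials has width at most $s$ on a path that lists the variables factor by factor. Hence multilinear depth-4 circuits of size $s$ and top fan-in $k$, and their border, have explicit hitting sets of size $n^{O(k\log(2k)\log^2(ns))}$. The bound of Saraf and Volkovich [SV18] for these circuits is $(ns)^{O(k^3)}$, which is better for small $k$ and worse for large $k$.

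### 1.3 Proof Technique

The proof in [GKST17] removes one summand at a time, using a linear dependency among its coefficients. Each removal roughly squares the widths of the other summands, and this is the source of the term $2^k$. We apply one dependency for each summand, all at once.

**Local relations.** Let $x^a$ be a monomial of $f=\sum_iA_i$ of minimum weight. Take an interval in each of the $k$ orders, and fix the exponents of the variables that lie in more than one interval. The remaining parts of the intervals are disjoint.

Suppose that in every $A_i$, the corresponding part of $a$ can be rewritten in terms of lighter monomials. The product of these $k$ relations then shows that the coefficient of $x^a$ in $f$ is zero, which is false. So for some $i$ no such rewriting exists, and this leaves few possibilities for that part of $a$. This leading-term argument is the one that Sawin and Tao [SaT16] use for slice rank.

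**The general case.** As in [AGKS15], we maintain a short list of possible pieces of $a$, merge adjacent pieces, and prune the list using a new weight vector. The obstacle is that pruning in one order requires knowing pieces from all other orders. Listing all their possible values would raise the size of the list to the power $\Theta(k)$ in every round.

We instead branch on a *hint* consisting of $O(k\log(2k))$ pieces. A sampling argument shows that one hint suffices to merge a constant fraction of the pieces in some order. Along each branch the list grows only additively, and $O(k\log n)$ rounds determine $a$.

**The multilinear case.** Here we alternate between passing to minimum-weight monomials and shifting the variables. The weights force the surviving monomials to be far apart. We show that the next shift then halves the lowest degree, until that degree is almost linear in $k$. The use of shifts to create a monomial of small support goes back to [SV15, ASS13].

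### 1.4 Open Problems

We do not reach the bound $w^{O(k)}$ suggested in [GKST17]. In particular, a white-box test in time $(ndw)^{\operatorname{poly}(k)}$ remains open. So does a non-trivial hitting set for polynomially many roABPs, since our method needs a separate set of variables for each summand. Our hitting sets are not of polynomial size, so they do not derandomize the multilinear reconstruction algorithm of [PSV24] within its running time.

## 2 Preliminaries

Let $E=\{0,\dots,d\}$. A *pattern* on $X\subseteq[n]$ is an element of $E^X$. We pad patterns with zeros when we regard them as vectors in $\mathbb Z^n$. We write $f=\sum_{a\in E^n}f_ax^a$ and $\operatorname{supp}f=\{a:f_a\neq0\}$. A vector $\varphi\in\mathbb K^{E^X}$ *annihilates* a subspace $V\subseteq\mathbb K^{E^X}$ if $\sum_b\varphi(b)v(b)=0$ for all $v\in V$.

We fix the parameters
$$r=w^3,\qquad L=\lceil\log_2(4k)\rceil .$$

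We may assume that $k\le n$. Otherwise the single vector $((d+1)^{j-1})_{j\in[n]}$ proves Theorem 1.1, and the set $\{0,1\}^n$ proves Theorem 1.2.

### 2.1 Clusters in a Layout

A *cluster* is a non-empty connected set $J$ of nodes with at most three edges leaving it. This notion is borrowed from Frederickson's topology trees [Fre85]. We write $\operatorname{var}(J)$ for the set of variables placed in $J$.

A cluster is determined by its leaving edges and one of its nodes. Hence a layout has at most $16n^4$ clusters. In a path, the clusters are the intervals.

**Lemma 2.1.** *If $A$ has width at most $w$ on a layout and $J$ is a cluster of that layout, then $\operatorname{rank}_{\operatorname{var}(J)}(A)\le r$.*

*Proof.* Deleting $J$ leaves $c\le3$ components, with variable sets $Y_1,\dots,Y_c$. Each component is one side of an edge. So for each $e\in[c]$, the coefficient tensor of $A$ lies in $U_e\otimes\mathbb K^{E^{[n]\setminus Y_e}}$ for a subspace $U_e\subseteq\mathbb K^{E^{Y_e}}$ of dimension at most $w$. The $Y_e$ are disjoint, so the tensor lies in $\mathbb K^{E^{\operatorname{var}(J)}}\otimes U_1\otimes\dots\otimes U_c$. ∎

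**Lemma 2.2.** *Suppose that a layout is partitioned into $m\ge2$ clusters. Then there are at least $m/6$ disjoint pairs of parts such that the union of each pair is a cluster.*

*Proof.* Contracting the parts gives a tree with $m$ vertices and maximum degree at most three. If it has $m_3$ vertices of degree three, then it has $m_3+2$ leaves, so $m_3\le(m-2)/2$.

At most $m_3$ edges join two vertices of degree three. Hence at least $m-1-m_3\ge m/2$ edges have an endpoint of degree at most two. Merging the endpoints of such an edge gives a connected set with at most three leaving edges.

The edges of the tree can be properly colored with three colors. One color class contains at least $m/6$ of the edges just described, and it is a matching. ∎

### 2.2 Separating Weights

The following construction is standard; see, e.g., [AGKS15].

**Lemma 2.3.** *For $0<\varepsilon\le1$, let $M=\lceil n\log_2(d+1)/\varepsilon\rceil$. There is an explicit list $\mathcal U(\varepsilon)$ of $M$ vectors in $\mathbb N^n$, with entries less than $2M^2$, such that for all distinct $a,b\in E^n$,*
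$$\Pr_{u\in\mathcal U(\varepsilon)}\big[\langle u,a\rangle=\langle u,b\rangle\big]\le\varepsilon .$$

*Proof.* For each of the first $M$ primes $p$, take $u_j=(d+1)^{j-1}\bmod p$. These primes are at most $2M^2$. If the two weights are equal, then $p$ divides $\sum_j(a_j-b_j)(d+1)^{j-1}$. This integer is non-zero and has absolute value less than $(d+1)^n$, so it has at most $n\log_2(d+1)$ prime factors. ∎

## 3 Local Relations

### 3.1 Certificates

We first state the property of sums that our proofs use, in a form that survives taking limits. Fix layouts $T_1,\dots,T_k$.

A *window* is a tuple $(i,J,X,c)$, where $J$ is a cluster of $T_i$, $X\subseteq\operatorname{var}(J)$, and $c$ is a pattern on $\operatorname{var}(J)\setminus X$. The exponents in $X$ are regarded as free, and the other exponents in $J$ are fixed to $c$.

A *transversal* is a choice, for every $i\in[k]$, of a cluster $J_i$ of $T_i$ and a set
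$$X_i\subseteq\operatorname{var}(J_i)\setminus\bigcup_{i'\ne i}\operatorname{var}(J_{i'}).$$
The sets $X_i$ are pairwise disjoint. For $a\in E^n$ and $b_i\in E^{X_i}$, let $a[b_1,\dots,b_k]$ be obtained from $a$ by replacing each $a|_{X_i}$ with $b_i$.

**Definition 3.1.** A *certificate* for $f$ consists of layouts $T_1,\dots,T_k$ and, for every window, a subspace $V(i,J,X,c)\subseteq\mathbb K^{E^X}$ of dimension at most $r$, with the following property. For every transversal, every $a\in E^n$, and all $\varphi_1,\dots,\varphi_k$ such that $\varphi_i$ annihilates $V(i,J_i,X_i,a|_{\operatorname{var}(J_i)\setminus X_i})$,
$$\sum_{b_1,\dots,b_k}\varphi_1(b_1)\cdots\varphi_k(b_k)\,f_{a[b_1,\dots,b_k]}=0. \tag{1}$$

**Lemma 3.2.** *Every $f\in\mathcal T(n,d,w,k)$ has a certificate. If $f\in\mathcal P(n,w,k)$, its layouts can be taken to be paths with $n$ nodes.*

*Proof.* Suppose first that $f=\sum_iA_i$, where $A_i$ has width at most $w$ on $T_i$. For a cluster $J$ of $T_i$, let $W_{i,J}\subseteq\mathbb K^{E^{\operatorname{var}(J)}}$ be the column space of the coefficient matrix of $A_i$. By Lemma 2.1, $\dim W_{i,J}\le r$. Obtain $V(i,J,X,c)$ by restricting the vectors of $W_{i,J}$ to the coordinates that extend $c$.

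Consider the contribution of $A_i$ to (1), and fix all $b_{i'}$ with $i'\ne i$. These patterns change no exponent in $\operatorname{var}(J_i)$. Therefore the vector $b_i\mapsto(A_i)_{a[b_1,\dots,b_k]}$ lies in the subspace that $\varphi_i$ annihilates. So each $A_i$ contributes zero, and (1) holds.

It remains to show that, for fixed layouts, the polynomials with a certificate form a closed set. Enlarging a subspace preserves (1), so we may require that $\dim V(i,J,X,c)=\min(r,|E^X|)$. The choices of subspaces then form a product $\mathcal G$ of Grassmannians.

For a given transversal and a given $a$, write $V_i$ for the subspace that $\varphi_i$ must annihilate. Condition (1) says that the tensor $(f_{a[b_1,\dots,b_k]})_{b_1,\dots,b_k}$ maps to zero in $\bigotimes_i(\mathbb K^{E^{X_i}}/V_i)$. This is the vanishing of a section of a vector bundle on $\mathbb K^{E^n}\times\mathcal G$, so it is a closed condition. Since $\mathcal G$ is projective, the projection of a closed subset to $\mathbb K^{E^n}$ is closed. There are finitely many tuples of layouts, and both statements follow. ∎

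For the rest of this section, fix $f$ and a certificate for it.

### 3.2 Standard Patterns

A *weight* is a linear map $\operatorname{wt}:\mathbb Z^n\to\mathbb Z^t$, where $\mathbb Z^t$ is ordered lexicographically.

**Definition 3.3.** A pattern $b\in E^X$ is *reducible* in the window $(i,J,X,c)$ if some $\varphi$ annihilates $V(i,J,X,c)$, has $\varphi(b)=1$, and is otherwise supported on patterns of weight strictly less than $\operatorname{wt}(b)$. A pattern that is not reducible is *standard*.

Let $a\in E^n$, let $J$ be a cluster of $T_i$, and let $Z\subseteq[n]$. We say that $a$ is *standard on $J$ given $Z$* if $a|_{\operatorname{var}(J)\setminus Z}$ is standard in the window
$$\big(i,\ J,\ \operatorname{var}(J)\setminus Z,\ a|_{\operatorname{var}(J)\cap Z}\big).$$
Otherwise $a$ is *reducible on $J$ given $Z$*.

**Lemma 3.4.** *In any window, a set of standard patterns with pairwise distinct weights has size at most $r$.*

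*Proof.* Any $r+1$ patterns support a non-zero $\varphi$ that annihilates the subspace of the window. If their weights are distinct, the heaviest pattern in the support of $\varphi$ is reducible. ∎

**Lemma 3.5.** *Let $a\in\operatorname{supp}f$. For each $i\in[k]$, let $J_i$ be a cluster of $T_i$ and let $Z_i\supseteq\bigcup_{i'\ne i}\operatorname{var}(J_{i'})$. Suppose that $a$ is reducible on $J_i$ given $Z_i$ for every $i$. Then some $a'\in\operatorname{supp}f$ agrees with $a$ outside $\bigcup_i\operatorname{var}(J_i)$ and satisfies $\operatorname{wt}(a')<\operatorname{wt}(a)$.*

*Proof.* The clusters $J_i$ and the sets $X_i=\operatorname{var}(J_i)\setminus Z_i$ form a transversal. Apply (1) with the vectors $\varphi_i$ that witness reducibility.

The term with $b_i=a|_{X_i}$ for all $i$ equals $f_a\ne0$, so some other term is non-zero. In that term, each $b_i$ either equals $a|_{X_i}$ or is strictly lighter, and at least one is strictly lighter. Take $a'=a[b_1,\dots,b_k]$. ∎

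### 3.3 A Sampling Lemma

Lemma 3.5 shows that a minimum-weight monomial is standard on one of $k$ given clusters. We now show that fixing a few clusters makes it standard on many.

**Lemma 3.6.** *Let $a\in\operatorname{supp}f$ have minimum weight. For each $i\in[k]$, let $\mathcal J_i$ be a non-empty family of clusters of $T_i$. Then one can choose an index $i$, and $L$ clusters from each $\mathcal J_{i'}$ with $i'\ne i$, with repetitions allowed, so that the following holds. If $Z$ is the set of variables in the chosen clusters, then $a$ is standard on $J$ given $Z$ for at least half of the clusters $J\in\mathcal J_i$.*

*Proof.* Suppose not. Sample $L$ clusters from every family, uniformly and independently. Let $Z_i$ be the set of variables in the samples from the families other than $\mathcal J_i$.

Condition on the samples that define $Z_i$. By assumption, $a$ is standard given $Z_i$ on fewer than half of the clusters of $\mathcal J_i$. So the probability that it is standard on all $L$ samples from $\mathcal J_i$ is at most $2^{-L}\le1/(4k)$.

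By a union bound, there is an outcome in which every family $\mathcal J_i$ has a sample $J_i$ on which $a$ is reducible given $Z_i$. Lemma 3.5 then contradicts the minimality of $a$. ∎

## 4 Isolating a Monomial

In this section we prove Theorem 1.1. Fix a non-zero $f\in\mathcal T(n,d,w,k)$ and a certificate for it. Set
$$G=\lceil12k\ln(2n)\rceil,\qquad R=2G,\qquad N=2nk(d+1)+16n^4rR,$$
$$B=N^{2kL},\qquad\varepsilon=\frac1{8B^2N^4}.$$
For $u_1,\dots,u_R\in\mathcal U(\varepsilon)$ and $t\le R$, let
$$\operatorname{wt}_t(b)=(\langle u_1,b\rangle,\dots,\langle u_t,b\rangle).$$
A monomial of $f$ that minimizes $\operatorname{wt}_R$ also minimizes every $\operatorname{wt}_t$. Our goal is the following statement.

**Proposition 4.1.** *There are $u_1,\dots,u_R\in\mathcal U(\varepsilon)$ such that at most $B^RN$ elements of $\operatorname{supp}f$ minimize $\operatorname{wt}_R$.*

We prove it by describing a branching process that lists all minimizers. The process is used only in the analysis.

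### 4.1 Dictionaries and Hints

An *entry* is a triple $(i,J,b)$, where $J$ is a cluster of $T_i$ and $b$ is a pattern on $\operatorname{var}(J)$. A *dictionary* is a set of entries. For a dictionary $\mathcal D$ we use three notions.

- $\mathcal D^{(2)}$ is the set of entries $(i,J\cup J',b\sqcup b')$, where $(i,J,b)$ and $(i,J',b')$ lie in $\mathcal D$, the clusters $J$ and $J'$ are disjoint, and $J\cup J'$ is a cluster.
- A vector $u$ *separates* $\mathcal D$ if $\langle u,b\rangle\ne\langle u,b'\rangle$ whenever $(i,J,b)$ and $(i,J,b')$ are distinct entries of $\mathcal D^{(2)}$.
- A *hint* is an index $i\in[k]$ together with a list of $(k-1)L$ entries of $\mathcal D^{(2)}$ whose patterns agree on shared variables. It determines the set $Z$ of all variables in these entries, and a pattern $z\in E^Z$.

If $|\mathcal D|\le N$, there are at most $kN^{2(k-1)L}\le B$ hints. Fix a numbering of the hints of every dictionary.

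For every $\sigma\in[B]^R$ we define dictionaries $\mathcal D_0^\sigma\subseteq\dots\subseteq\mathcal D_R^\sigma$. The dictionary $\mathcal D_0^\sigma$ consists of all entries whose cluster is a single node. Given $\mathcal D=\mathcal D_{t-1}^\sigma$, step $t$ is as follows.

1. If $u_t$ does not separate $\mathcal D$, we say that the step *stalls*, and we add nothing.
2. If $\mathcal D$ has no hint numbered $\sigma_t$, we add nothing.
3. Otherwise, let $i,Z,z$ be given by that hint. We add every entry $(i,J,b)\in\mathcal D^{(2)}$ such that $b$ agrees with $z$ on $\operatorname{var}(J)\cap Z$, and $b|_{\operatorname{var}(J)\setminus Z}$ is standard with respect to $\operatorname{wt}_t$ in the window
$$\big(i,\ J,\ \operatorname{var}(J)\setminus Z,\ z|_{\operatorname{var}(J)\cap Z}\big).$$

**Claim 4.2.** *For all $\sigma$ and $t$, we have $|\mathcal D_t^\sigma|\le N$.*

*Proof.* There are at most $2nk(d+1)$ initial entries. Consider the entries added in step $t$ for one cluster $J$. Their patterns agree on $\operatorname{var}(J)\cap Z$ and have distinct $u_t$-weights. Their restrictions to $\operatorname{var}(J)\setminus Z$ are therefore standard patterns of a single window, with distinct values of $\operatorname{wt}_t$. By Lemma 3.4 there are at most $r$ of them. So each step adds at most $16n^4r$ entries. ∎

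**Claim 4.3.** *There are $u_1,\dots,u_R\in\mathcal U(\varepsilon)$ such that, for every $\sigma\in[B]^R$, fewer than $G$ steps stall.*

*Proof.* Choose the vectors $u_t$ uniformly and independently, and fix $\sigma$. The dictionary $\mathcal D_{t-1}^\sigma$ depends only on $u_1,\dots,u_{t-1}$. By Claim 4.2, the vector $u_t$ has to distinguish at most $N^4$ pairs of patterns. By Lemma 2.3, step $t$ stalls with probability at most $N^4\varepsilon$, whatever the earlier vectors are.

Hence at least $G$ steps stall with probability at most $2^R(N^4\varepsilon)^G$. Summing over all $\sigma$ gives
$$B^R2^R(N^4\varepsilon)^G=(4B^2N^4\varepsilon)^G=2^{-G}<1.\qquad∎$$

### 4.2 Proof of Proposition 4.1

Fix $u_1,\dots,u_R$ as in Claim 4.3, and let $a\in\operatorname{supp}f$ minimize $\operatorname{wt}_R$. We show that $(i,T_i,a)\in\mathcal D_R^\sigma$ for some $i$ and $\sigma$. This proves the proposition, since the final dictionaries contain at most $B^RN$ entries in total.

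We choose $\sigma_1,\sigma_2,\dots$ in turn. For each $i$ we maintain a partition of $T_i$ into $m_i$ clusters, such that $(i,J,a|_{\operatorname{var}(J)})$ is in the current dictionary for every part $J$. Initially the parts are single nodes. Our progress measure is $\prod_im_i$, which starts at no more than $(2n)^k$.

If some $m_i$ equals $1$, the required entry has been found, and we complete $\sigma$ arbitrarily. If step $t$ stalls, we choose $\sigma_t$ arbitrarily and keep the partitions.

Otherwise, apply Lemma 2.2 to each partition, and let $\mathcal J_i$ be the family of unions of the resulting pairs. Thus $|\mathcal J_i|\ge m_i/6$. For every $J\in\mathcal J_i$, the entry $(i,J,a|_{\operatorname{var}(J)})$ lies in $(\mathcal D_{t-1}^\sigma)^{(2)}$.

Apply Lemma 3.6 to these families and the weight $\operatorname{wt}_t$. It gives an index $i$ and $(k-1)L$ clusters. Together with the restrictions of $a$ to these clusters, they form a hint with $z=a|_Z$. Let $\sigma_t$ be the number of this hint.

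After step $t$, the dictionary contains $(i,J,a|_{\operatorname{var}(J)})$ for at least half of the clusters $J\in\mathcal J_i$. We merge the corresponding pairs. This decreases $m_i$ by at least $m_i/12$ and leaves the other partitions unchanged.

Claim 4.3 holds for every sequence, including the one we have just built. So at least $G$ steps do not stall. If no $m_i$ ever became $1$, we would end with
$$\prod_im_i\le(11/12)^G(2n)^k\le e^{-G/12}(2n)^k\le1,$$
which is a contradiction. ∎

### 4.3 Proof of Theorem 1.1

Take $u_1,\dots,u_R$ from Proposition 4.1, and let $\varepsilon'=(B^RN)^{-2}$. There are fewer than $1/\varepsilon'$ pairs of minimizers of $\operatorname{wt}_R$. By Lemma 2.3, some $u'\in\mathcal U(\varepsilon')$ gives the minimizers pairwise distinct weights. Hence exactly one $a\in\operatorname{supp}f$ minimizes $(\operatorname{wt}_R(a),\langle u',a\rangle)$.

Let $M$ and $M'$ be the lengths of the lists $\mathcal U(\varepsilon)$ and $\mathcal U(\varepsilon')$. Put $\Lambda=2ndM^2$ and $\Lambda'=2ndM'^2$. Every $a\in E^n$ satisfies $\langle u_t,a\rangle<\Lambda$ and $\langle u',a\rangle<\Lambda'$. So the vector
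$$u=\Lambda'\sum_{t=1}^R\Lambda^{R-t}u_t+u'$$
orders monomials in the same way as $(\operatorname{wt}_R,u')$, and it isolates $f$.

We output these vectors for all $(u_1,\dots,u_R,u')\in\mathcal U(\varepsilon)^R\times\mathcal U(\varepsilon')$. This set depends only on $n,d,w,k$. We have $M=N^{O(kL)}$ and $M'=N^{O(kLR)}$. Also $N=(ndw)^{O(1)}$, because $k\le n$. So the number of vectors and their entries are bounded by
$$N^{O(kLR)}=(ndw)^{O(k^2\log(2k)\log n)}.$$

If $u$ isolates $f$, then $f(\tau^{u(1)},\dots,\tau^{u(n)})$ is a non-zero univariate polynomial of degree at most $nd\|u\|_\infty$. Substituting $nd\|u\|_\infty+1$ distinct field elements for $\tau$, for each $u$, gives the hitting set. ∎

## 5 The Multilinear Case

In this section $d=1$, and we write $\mathcal P=\mathcal P(n,w,k)$. We identify an interval of a path with its set of variables. Set
$$\ell=\lceil\log_2(64kr)\rceil,\qquad h=24kL\ell,\qquad\lambda=2h,\qquad\mu_0=8h\ell .$$

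For a non-zero polynomial $g$, let $\operatorname{ord}(g)$ be the lowest degree of a monomial of $g$. For $u\in\mathbb N^n$, let $\operatorname{in}_u(g)$ be the sum of the terms of $g$ of minimum $u$-weight. We write $\circ$ for the coordinate-wise product, $\tau^u=(\tau^{u(1)},\dots,\tau^{u(n)})$, and $\mathbf 1=(1,\dots,1)$.

**Lemma 5.1.** *If $0\ne g\in\mathcal P$, then $g(\mathbf 1+x)$ and $\operatorname{in}_u(g)$ belong to $\mathcal P$.*

*Proof.* Multiplication by a scalar and the substitutions $x_j\mapsto\alpha_jx_j+\beta_j$ do not increase any $\operatorname{rank}_X$. They are linear maps on coefficients, so they preserve $\mathcal P$. This proves the first statement.

Let $e$ be the minimum $u$-weight of a monomial of $g$. Then $\tau^{-e}g(\tau^u\circ x)$ is polynomial in $\tau$ and lies in $\mathcal P$ for all $\tau\ne0$. Its value at $\tau=0$ is $\operatorname{in}_u(g)$, and $\mathcal P$ is closed. ∎

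### 5.1 Halving the Degree

**Lemma 5.2.** *Let $0\ne g\in\mathcal P$ be homogeneous of degree $m$. Suppose that any two distinct elements of $\operatorname{supp}g$ differ in more than $\lambda$ positions. Then*
$$\operatorname{ord}\big(g(\mathbf 1+x)\big)\le\max(m/2,\ \mu_0).$$

*Proof.* Let $\mu=\operatorname{ord}(g(\mathbf 1+x))$, and suppose that $\mu>\max(m/2,\mu_0)$. Let $\prod_{j\in Y}x_j$ be a monomial of $g(\mathbf 1+x)$ with $|Y|=\mu$.

Setting the variables outside $Y$ to $1$ in $g$ gives a non-zero scalar multiple of $\prod_{j\in Y}(x_j-1)$. All $2^\mu$ coefficients of this product are non-zero. Hence every $\beta\in\{0,1\}^Y$ extends to an element of $\operatorname{supp}g$. Fix one such extension $a(\beta)$ for each $\beta$.

Fix a certificate for $g$ whose layouts are paths, and use the weight $\operatorname{wt}(b)=b\in\mathbb Z^n$. This weight is injective, so by Lemma 3.4 each window has at most $r$ standard patterns.

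Partition each path into $q=\lfloor\mu/\ell\rfloor$ intervals, each containing at least $\ell$ elements of $Y$. Note that $q\ge\mu/(2\ell)>4h$.

Choose $\beta$ uniformly, and put $a=a(\beta)$. Independently, sample $L$ intervals from each of the $k$ partitions, uniformly and with replacement. Let $Z$ be the union of all samples, and let $Z_i$ be the union of the samples from the paths other than $T_i$. Let
$$S=Y\cup\{j:a_j=1\}.$$

*The samples contain few elements of $S$.* We have $|S|\le\mu+m<3\mu$. So $\mathbb E|S\cap Z|\le kL\cdot3\mu/q\le6kL\ell$, and Markov's inequality gives
$$\Pr\big[|S\cap Z|>h\big]\le1/4. \tag{2}$$

*Each path has a reducible sample.* Let $\mathcal B_i$ be the event that $|S\cap Z_i|\le h$ and that $a$ is standard given $Z_i$ on all $L$ samples from $T_i$. We bound its probability.

Call a part $J$ of the $i$-th partition *predicted* if $Y\cap J\cap Z_i=\emptyset$ and $\beta|_{Y\cap J}$ is the restriction of a standard pattern of the window $(i,J,J\setminus Z_i,0)$. This window does not depend on $\beta$. Hence, given $Z_i$, the part $J$ is predicted with probability at most $r2^{-\ell}\le1/(64k)$. By Markov's inequality, more than $q/4$ parts are predicted with probability at most $1/(16k)$.

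Now fix $\beta$ and the samples from the other paths, and suppose that $|S\cap Z_i|\le h$ and that at most $q/4$ parts are predicted. At most $h<q/4$ parts meet $S\cap Z_i$.

If a part $J$ does not meet $S\cap Z_i$, then $a$ is zero on $J\cap Z_i$, and $Y\cap J\cap Z_i=\emptyset$. So if $a$ is standard on such a part given $Z_i$, that part is predicted. It follows that $a$ is standard given $Z_i$ on at most half of the parts.

The samples from $T_i$ are independent of everything we fixed. Therefore
$$\Pr[\mathcal B_i]\le\frac1{16k}+2^{-L}\le\frac5{16k}. \tag{3}$$

*The contradiction.* By (2) and (3), there is an outcome in which $|S\cap Z|\le h$ and no $\mathcal B_i$ occurs. Since $Z_i\subseteq Z$, every path $T_i$ then has a sample on which $a$ is reducible given $Z_i$.

Lemma 3.5 gives $a'\ne a$ in $\operatorname{supp}g$ that agrees with $a$ outside $Z$. The vector $a$ has at most $h$ ones in $Z$. As $g$ is homogeneous, the same holds for $a'$. So $a$ and $a'$ differ in at most $2h=\lambda$ positions, contrary to the hypothesis. ∎

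### 5.2 Proof of Theorem 1.2

We enforce the hypothesis of Lemma 5.2 using the parity checks of a Reed–Solomon code. Let $p$ be a prime with $n<p\le2n$, let $\Lambda=2n^2$, and define
$$u(j)=\sum_{e=0}^{\lambda-1}\Lambda^{\lambda-1-e}\,(j^e\bmod p).$$
For $a\in\{0,1\}^n$, the base-$\Lambda$ digits of $\langle u,a\rangle$ are the numbers $\sum_ja_j(j^e\bmod p)$, since each of them is less than $\Lambda$. In particular $\langle u,a\rangle<\Lambda^\lambda$. The most significant digit is the degree of $x^a$, so $\operatorname{in}_u(g)$ is homogeneous of degree $\operatorname{ord}(g)$.

If $a\ne a'$ have the same $u$-weight, then $\sum_j(a_j-a'_j)j^e\equiv0\pmod p$ for all $0\le e<\lambda$. Any set of at most $\lambda$ columns of this Vandermonde system is linearly independent. Hence $a$ and $a'$ differ in more than $\lambda$ positions.

Let $0\ne f\in\mathcal P$ and $\rho=\lceil\log_2n\rceil$. Define
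$$f_0=f,\qquad f_t(x)=\operatorname{in}_u(f_{t-1})(\mathbf 1+x)\quad(1\le t\le\rho).$$
Each $f_t$ is non-zero, and it lies in $\mathcal P$ by Lemma 5.1. Lemma 5.2 gives
$$\operatorname{ord}(f_t)\le\max\big(\operatorname{ord}(f_{t-1})/2,\ \mu_0\big).$$
Since $\operatorname{ord}(f_0)\le n$, we obtain $\operatorname{ord}(f_\rho)\le\mu_0$. Let $z\in\{0,1\}^n$ be the exponent vector of a lowest-degree monomial of $f_\rho$. Then $z$ has at most $\mu_0$ ones. Every other monomial of $f_\rho$ vanishes at $z$, so $f_\rho(z)\ne0$.

Using new variables $\tau_1,\dots,\tau_\rho$, define
$$\Gamma_\rho=z,\qquad\Gamma_{t-1}=\tau_t^{\,u}\circ(\mathbf 1+\Gamma_t).$$
Let $e_t$ be the minimum $u$-weight of a monomial of $f_{t-1}$. The map $\Gamma_t$ does not involve $\tau_t$, so the coefficient of $\tau_t^{e_t}$ in $f_{t-1}(\Gamma_{t-1})$ is $f_t(\Gamma_t)$. By downward induction on $t$, the polynomial $f(\Gamma_0)$ is non-zero. Its degree in each $\tau_t$ is at most $\sum_ju(j)<\Lambda^\lambda$.

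Fix a set $\Omega$ of $\Lambda^\lambda$ field elements. The hitting set consists of the values of $\Gamma_0$ for all $(\tau_1,\dots,\tau_\rho)\in\Omega^\rho$ and all $z\in\{0,1\}^n$ with at most $\mu_0$ ones. It does not depend on $f$, and its size is at most
$$\Lambda^{\lambda\rho}(n+1)^{\mu_0}=n^{O(kL\ell(\log n+\ell))}.$$
Since $k\le n$, we have $\ell=O(\log(nw))$. The size is therefore $n^{O(k\log(2k)\log^2(nw))}$. ∎
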